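\documentclass[12pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\Sbf}{\mathbf{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\detaff}{\operatorname{det}_{\mathrm{aff}}}
\newcommand{\step}[1]{\par\smallskip\noindent\underline{Step #1:}\ }
\newcommand{\case}[1]{\par\smallskip\noindent\underline{Case #1:}\ }

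\title{A short proof of the universal entropy error for multi-dimensional martingale optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of De March's theorem on the entropy error in martingale optimal transport on $\R^d$: the duality gap of the $\eps$-entropic optimizer is equivalent to $\frac d2\eps$. The original argument constructs the contact points of a concave envelope by a quantitative inversion theorem. We bound this envelope with one explicit affine function instead. We also show that the statement fails for one value of an exponent in its hypotheses, and we prove it for all the other values.
\end{abstract}

\section{Introduction}

Martingale optimal transport computes the extreme prices of a derivative over all the martingale models with prescribed marginals, see Beiglb\"ock, Henry-Labord\`ere \& Penkner \cite{BHP} and Galichon, Henry-Labord\`ere \& Touzi \cite{GHT}. By Strassen \cite{Strassen}, such models exist exactly when the marginals increase in convex order. A common numerical approach penalizes the problem by $\eps$ times an entropy, as L\'eonard \cite{Leonard} and Cuturi \cite{Cuturi} did for classical transport. It was carried over to martingales by Guo \& Ob{\l}\'oj \cite{GO}, and developed in higher dimension by De March \cite{DM}.

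The main theorem of \cite{DM}, Theorem 5.5 there, measures the error caused by this penalization. The entropic optimizer provides a martingale coupling, hence a lower bound on the unpenalized value. Taking a concave envelope turns the entropic potentials into an upper bound. Under local regularity assumptions, these bounds differ by $\frac d2\eps+o(\eps)$, where $d$ is the dimension.

For classical transport, the regime of small $\eps$ has since been studied by Pal \cite{Pal}, Carlier, Pegon \& Tamanini \cite{CPT}, and Cardoso-Perell\'o, Gonz\'alez-Sanz \& Nutz \cite{CGN}. The closest result is due to Malamut \& Sylvestre \cite{MS}, who find the suboptimality $\frac d2\eps+o(\eps)$ for the quadratic cost and compactly supported marginals with finite Fisher information. In the martingale case, Nutz \& Wiesel \cite{NW} and Carlier, Malamut \& Sylvestre \cite{CMS} study the existence of the potentials, while Chen, Xu \& Zhang \cite{CXZ} bound the approximation error for relaxed marginal constraints. We know of no other proof of De March's theorem than the original one.

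Conditionally on its starting point, the entropic coupling is a Gibbs measure whose energy has at most $d+1$ wells. The constant $\frac d2$ comes from Laplace's method in each well. The difficulty lies in the envelope, because the wells have different depths and need not span $\R^d$. In \cite{DM}, the supporting hyperplane and its contact points are obtained by solving a nonlinear system in a moving Gram--Schmidt frame. This takes three technical lemmas (Lemmas 6.1 to 6.3 there), and a proof in twelve steps which locates the minimizers, moves the assumption on the reference measure to them, and estimates the distance from the starting point to their affine hull.

Our proof never looks for the supporting hyperplane. By the martingale property, the conditional gap is the infimum of the mean excess of the energy over its affine minorants. The barycentric coordinates attached to the wells are affine, and yet they almost coincide with the indicators of the wells. Combining them with the depths as coefficients gives an almost optimal minorant, whence the upper bound. For the lower bound, we only need to compare an arbitrary minorant with the energy in one well at a time. Finally, we center Laplace's method at a point where the assumption on the reference measure already holds. We keep from \cite{DM} the use of Laplace's method (Step 9 there) and the way to discard exceptional starting points (Steps 1--3, 5 and 7 there). These parts are proved again below, and no result of \cite{DM} is used.

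Section \ref{sect:prelim} sets up the problem, and Section \ref{sect:result} states the theorem. The proof is in Section \ref{sect:proofs}. Section \ref{sect:examples} closes the paper with two examples on the limits of the statement.

\bigskip
\noindent{\bf Notation}\quad
We write $\Omega:=\R^d\times\R^d$, with coordinates $(X,Y)$, and $m[f]$ for the integral of $f$ against a measure $m$. A finite measure $m$ on $\Omega$ is disintegrated as $m^\Xc(dx)m_x(dy)$, where each $m_x$ is a probability. We set $\varphi\oplus\psi:=\varphi(X)+\psi(Y)$ and $h^\otimes:=h(X)\cdot(Y-X)$.

The symbol $|\cdot|$ stands for the Euclidean norm, the operator norm, or the volume. Balls $B_r(y)$ are closed, $B_r:=B_r(0)$, and $B_r(S):=\bigcup_{s\in S}B_r(s)$. A function is $\mathrm C^2$ on a closed set if it is so on a neighborhood of this set. For $S=(s_1,\dots,s_k)$, $\detaff(S)$ is the $(k-1)$-dimensional volume of the parallelepiped spanned by $s_1-s_k,\dots,s_{k-1}-s_k$. It does not depend on the order of the points, and equals $1$ if $k=1$. Finally, $u_\eps\ll v_\eps$ means that $u_\eps/v_\eps\to0$ as $\eps\to0$.

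\section{Preliminaries}\label{sect:prelim}

Let $c:\Omega\to\R_+$ be Borel, and let $\mu\preceq\nu$ be probabilities on $\R^d$ with first moments, in convex order. The set $\Mc(\mu,\nu)$ consists of the couplings $\P$ of $\mu$ and $\nu$ such that $\P_x$ has barycenter $x$ for $\mu$-a.e.\ $x$. The transport problem is
\[
\Sbf_{\mu,\nu}(c):=\sup_{\P\in\Mc(\mu,\nu)}\P[c].
\]
Given $\eps>0$ and a finite reference measure $m$ on $\Omega$, the $\eps$-entropic dual problem is to minimize
\[
\mu[\varphi]+\nu[\psi]+\eps\,m\big[e^{-\Delta/\eps}\big],\qquad\text{where}\quad\Delta:=\varphi\oplus\psi+h^\otimes-c,
\]
over Borel maps $\varphi\in\mathbb L^1(\mu)$, $\psi\in\mathbb L^1(\nu)$ and $h:\R^d\to\R^d$. A dual optimizer is a minimizer with finite value. It satisfies the first order conditions
\begin{equation}\label{eq:foc}
e^{-\Delta/\eps}m\in\Mc(\mu,\nu).
\end{equation}
Indeed, bounded perturbations of $\varphi$ and $\psi$ give the marginals. The martingale property then follows from the right derivatives in the directions $(|\cdot|,|\cdot|,\pm v)$ with $|v|\le1$, along which $\Delta$ is nondecreasing.

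The duality gap is expressed through the concave envelope
\[
\bar\varphi(x):=\big(c(x,\cdot)-\psi\big)_{conc}(x):=\inf\big\{a(x):a\text{ affine},\ a\ge c(x,\cdot)-\psi\big\}.
\]
We treat both natural meanings of the last inequality:
\begin{itemize}
\item[(A)] it holds $m_x$-a.e.;
\item[(B)] it holds on a given Borel set $E$ with $m[Y\notin E]=0$, for instance on $E=\R^d$.
\end{itemize}
If $m$ is the counting measure of a finite grid $\Xc\times\Yc$ and $E=\Yc$, both give the envelope on the grid defined in \cite[Subsection 3.2]{DM}. We shall bound $\bar\varphi$ pointwise by Borel functions, so $\mu[\bar\varphi]$ may be read as an inner or as an outer integral.

\section{Entropy error}\label{sect:result}

Conditions (i) to (vi) below are those of \cite[Theorem 5.5]{DM}.

\begin{Theorem}\label{thm:main}
For $\eps>0$, let $(\varphi_\eps,\psi_\eps,h_\eps)$ be a dual optimizer of the $\eps$-entropic problem with marginals $\mu_\eps\preceq\nu_\eps$ and reference measure $m_\eps$. Set
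\[
\Delta_\eps:=\varphi_\eps\oplus\psi_\eps+h_\eps^\otimes-c,\qquad
\P_\eps:=e^{-\Delta_\eps/\eps}m_\eps,\qquad
\bar\varphi_\eps(x):=\big(c(x,\cdot)-\psi_\eps\big)_{conc}(x).
\]
Consider constants $\gamma,\beta,\eta>0$ with $\eta\ne\frac12$, numbers $\alpha_\eps,A_\eps>0$, Borel sets $D_\eps^\Xc,D_\eps^\Yc\subset\R^d$, and $r_\eps:=\eps^{\frac12-\eta}$. Assume the following for small $\eps$.
\begin{itemize}
\item[\rm(i)] $\frac{d\mu_\eps}{dm_\eps^\Xc}\le\eps^{-\gamma}$ $\mu_\eps$-a.e., $m_\eps[\Omega]\le\eps^{-\gamma}$, and $A_\eps\ll\eps^{-a}$ for every $a>0$.

\item[\rm(ii)] At $m_\eps$-a.e.\ $(x,y)$, $(m_\eps)_x[B_{\alpha_\eps}(y)]\ge\eps^\gamma$, and $|\Delta_\eps(x,\cdot)-\Delta_\eps(x,y)|\le\gamma\eps\ln(\eps^{-1})$ holds $(m_\eps)_x$-a.e.\ on $B_{\alpha_\eps}(y)$.

\item[\rm(iii)] $\mu_\eps[(D_\eps^\Xc)^c]\ll1/\ln(\eps^{-1})$. Each $x\in D_\eps^\Xc$ is a convex combination, with all weights at least $A_\eps^{-1}$, of a finite family $S_x^\eps$ of points of $B_{A_\eps}$ such that $\detaff(S_x^\eps)\ge A_\eps^{-1}$.

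\item[\rm(iv)] For $x\in D_\eps^\Xc$, the map $\Delta_\eps(x,\cdot)$ is $\mathrm C^2$ on $B_{r_\eps}(S_x^\eps)$, and for $y,y'$ in this set,
\[
A_\eps^{-1}I_d\le\partial_y^2\Delta_\eps(x,y)\le A_\eps I_d,\qquad
|\partial_y^2\Delta_\eps(x,y)-\partial_y^2\Delta_\eps(x,y')|\le\eps^\eta.
\]

\item[\rm(v)] For $x\in D_\eps^\Xc$, $\Delta_\eps(x,\cdot)\ge\sqrt\eps\,\dist(\cdot,S_x^\eps)$ outside $B_{r_\eps}(S_x^\eps)$.

\item[\rm(vi)] $\nu_\eps[(D_\eps^\Yc)^c]\ll1/\big(A_\eps\ln(\eps^{-1})\big)$. For $x\in D_\eps^\Xc$ and $y_0\in D_\eps^\Yc$, the image $n$ of $(m_\eps)_x$ under $y\mapsto(y-y_0)/\sqrt\eps$ satisfies
\[
\left|\frac1{n[B_R]}\int_{B_R}f\,dn-\frac1{|B_R|}\int_{B_R}f\,dz\right|
\le(R+L)^\gamma\eps^\beta\,\frac1{|B_R|}\int_{B_R}f\,dz
\]
whenever $R,L\ge1$, $f:\R^d\to\R_+$, and $f/\sup_{B_R}f$ is $L$-Lipschitz.
\end{itemize}
Then, with the envelope {\rm(A)},
\begin{equation}\label{eq:limit}
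\lim_{\eps\to0}\frac{\mu_\eps[\bar\varphi_\eps]+\nu_\eps[\psi_\eps]-\P_\eps[c]}{\eps}=\frac d2.
\end{equation}
The same holds with the envelope {\rm(B)} on sets $E_\eps$ if $\Delta_\eps\ge0$, and more generally if for some constant $C$,
\begin{equation}\label{eq:floor}
\Delta_\eps(x,\cdot)\ge-C\eps\ln(\eps^{-1})\quad\text{on }E_\eps,\quad\text{for }\mu_\eps\text{-a.e. }x.
\end{equation}
\end{Theorem}

We prove Theorem \ref{thm:main} in Subsection \ref{subsect:proof}. As in \cite{DM}, it bounds the suboptimality of $\P_\eps$.

\begin{Corollary}
In case {\rm(B)} of Theorem \ref{thm:main}, $0\le\Sbf_{\mu_\eps,\nu_\eps}(c)-\P_\eps[c]\le\frac d2\eps+o(\eps)$.
\end{Corollary}

\begin{proof}
Let $\P\in\Mc(\mu_\eps,\nu_\eps)$. For $\mu_\eps$-a.e.\ $x$, the kernel $\P_x$ is carried by $E_\eps$ and has barycenter $x$, so $\P_x[c(x,\cdot)-\psi_\eps]\le\bar\varphi_\eps(x)$. Hence $\P[c]\le\mu_\eps[\bar\varphi_\eps]+\nu_\eps[\psi_\eps]$, and we conclude by \eqref{eq:foc} and \eqref{eq:limit}.
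\end{proof}

\begin{Remark}
The statement in \cite{DM} takes the optimizer in the superhedging set $\Dc_{\mu_\eps,\nu_\eps}(c)$, whose definition includes $\Delta_\eps\ge0$. Condition \eqref{eq:floor} is therefore not an additional assumption, and both meanings of the envelope are covered. If the sign condition is dropped, (i) and (ii) still imply \eqref{eq:floor} on a finite grid charged by the reference measure, see \eqref{eq:gibbs}. They do not imply it on the whole space, see Example \ref{ex:null}.
\end{Remark}

\begin{Remark}
The statement in \cite{DM} allows every $\eta>0$, but its proof uses $r_\eps\to0$, that is $\eta<\frac12$. The value $\eta=\frac12$ has to be excluded, since the conclusion may then fail, see Example \ref{ex:half}.
\end{Remark}

\section{Proofs of the results}\label{sect:proofs}

\subsection{The conditional Gibbs measures}

We omit the index $\eps$, except in $A_\eps$. The assumptions remain true when $\gamma$ increases, so we take $C\le3\gamma$ in \eqref{eq:floor}. Set
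\[
M:=3\gamma\ln(\eps^{-1}),\qquad A:=A_\eps+M,\qquad R:=A^3.
\]
Then $A\to\infty$. We call a quantity \emph{negligible} if it is $O(A^{-N})$ for every $N$, uniformly in $x$, and we write $a\simeq b$ if $a-b$ is negligible. For fixed $a>0$, both $e^{-aA}$ and, by (i), $\eps^a$ are negligible. A negligible quantity remains so after multiplication by a fixed power of $A$. All the inequalities below hold for $\eps$ under a threshold independent of $x$.

Let $\rho:=d\mu/dm^\Xc$ and $U=U_x:=\Delta(x,\cdot)/\eps$. For $\mu$-a.e.\ $x$, and we only consider such $x$,
\begin{equation}\label{eq:gibbs}
\P_x=\frac{e^{-U}}{\rho(x)}\,m_x,\qquad\P_x\text{ has barycenter }x,\qquad U\ge-M\quad m_x\text{-a.e.}
\end{equation}
The first two facts come from \eqref{eq:foc}. For the third, (i) and (ii) give, at $m_x$-a.e.\ $y$,
\[
\eps^{-\gamma}\ge\rho(x)\ge\int_{B_\alpha(y)}e^{-U}dm_x\ge\eps^{2\gamma}e^{-U(y)}.
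\]
Since $m_x$ is a probability and $te^{-t}$ decreases on $[1,\infty)$, we also have
\begin{equation}\label{eq:tail}
\P_x\big[U\one_{\{U>t\}}\big]\le te^{-t}/\rho(x),\qquad t\ge1.
\end{equation}

\subsection{Affine approximation of the indicators of the wells}

\begin{Lemma}\label{lemma:wells}
Let $x\in D^\Xc$ and $S:=S_x$. There are a partition of $B_r(S)$ into compact sets $K_1,\dots,K_k$ with $k\le d+1$, affine functions $b_1,\dots,b_k$, and a negligible $\delta$, such that
\begin{equation}\label{eq:indicators}
b_i(x)\ge A_\eps^{-1},\qquad|b_i-\one_{K_i}|\le\delta\ \text{ on }B_r(S),\qquad|b_i|\le\delta U\ \text{ outside }B_r(S).
\end{equation}
Moreover $U\ge\eps^{-\eta}$ outside $B_r(S)$ and on each $\partial K_i$, and for $y,y'\in K_i$,
\begin{equation}\label{eq:taylor}
\frac{|y'-y|^2}{2A\eps}\le U(y')-U(y)-\nabla U(y)\cdot(y'-y)\le\frac{A|y'-y|^2}{2\eps}.
\end{equation}
\end{Lemma}

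\begin{proof}
By (v), $U\ge\eps^{-\eta}\dist(\cdot,S)/r\ge\eps^{-\eta}$ outside $B_r(S)$. For any finite partition into compact sets we have $\partial K_i\subset\partial B_r(S)$, so the bound extends to $\partial K_i$ by continuity.

\case{1} $\eta<\frac12$, so that $r$ is negligible. By (iii), $S=(s_1,\dots,s_k)$ is affinely independent. Let $K_i:=B_r(s_i)$, and let $b_1(y),\dots,b_k(y)$ be the barycentric coordinates of the orthogonal projection of $y$ on the affine hull of $S$. Then $b_i(s_j)=\one_{\{i=j\}}$, and $b_i(x)\ge A_\eps^{-1}$ by (iii). If $k=1$, then $\nabla b_1=0$. Otherwise $1/|\nabla b_i|$ is the height of the simplex from the vertex $s_i$, so that
\[
|\nabla b_i|=\frac{\detaff(S\setminus\{s_i\})}{\detaff(S)}\le(2A)^{k-2}A\le(2A)^d.
\]
Take $\delta:=(2A)^dr+2\eps^\eta$. Then $|b_i-\one_{\{i=j\}}|\le\delta$ on $K_j$, which also shows that the balls are disjoint. Outside the balls,
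\[
|b_i|\le1+(2A)^d\dist(\cdot,S)\le2\dist(\cdot,S)/r\le\delta U.
\]
Finally, \eqref{eq:taylor} follows from (iv) and Taylor's formula.

\case{2} $\eta>\frac12$, so that $r\gg A$ and there is a single well. Take $k:=1$, $K_1:=B_r(S)$, $b_1:=1$ and $\delta:=\eps^\eta$. Only \eqref{eq:taylor} needs a proof, as $K_1$ may fail to be convex. We have $B_{r/2}(x)\subset B_r(s)\subset B_{2r}(x)$ for $s\in S$. Write $y'-y=tv$ with $t\ge0$ and $|v|=1$. The segments from $y$ to $x+rv/2$ and from $y'$ to $x-rv/2$ lie in $K_1$, and meet after the fraction $t/(t+r)$ of their lengths. Thus a path of length at most $5t$ joins $y$ to $y'$ in $K_1$. Integrating (iv) twice along it, we see that $\Delta(x,y')$ is within $13\eps^\eta t^2$ of its second order Taylor expansion at $y$. This gives \eqref{eq:taylor}, because $26\eps^\eta\le A^{-2}\le\min(A_\eps^{-1}-A^{-1},A-A_\eps)$.
\end{proof}

\subsection{Laplace's method in one well}

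\begin{Lemma}\label{lemma:laplace}
Let $K$ be one of the sets $K_i$ of Lemma \ref{lemma:wells}, and suppose that $y_0\in K\cap D^\Yc$ satisfies $|U(y_0)|\le A$. Set $u:=\min_KU$ and $W:=B_{R\sqrt\eps}(y_0)$. Then:
\begin{itemize}
\item[\rm(a)] $W\subset K$, $\P_x[W]>0$, $U>A$ on $K\setminus W$, and $|u|\le A^4$;
\item[\rm(b)] $\P_x[U\,|\,W]\simeq u+\frac d2$;
\item[\rm(c)] $\P_x[\ell\,|\,W]\le u+5/A$ for every affine $\ell$ such that $\ell\le U$, $m_x$-a.e.
\end{itemize}
\end{Lemma}

\begin{proof}
We use the variable $z=(y-y_0)/\sqrt\eps$. Let $V(z):=U(y_0+\sqrt\eps z)$, and let $K'$ and $n$ be the images of $K$ and $m_x$. Suppose that $f:B_R\to\R_+$ and that $f/\max f$ is $A^8$-Lipschitz. Applying (vi) to the composition of $f$ with the projection on $B_R$, we get
\begin{equation}\label{eq:quadrature}
\int_{B_R}f\,dn=(1+\theta)\frac{n[B_R]}{|B_R|}\int_{B_R}f\,dz,\qquad|\theta|\le(R+A^8)^\gamma\eps^\beta\simeq0.
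\end{equation}
The choice $f(z)=(1-A|z-w|)_+$ shows that
\begin{equation}\label{eq:dense}
n[B_{1/A}(w)]>0\qquad\text{for all }w\in B_R.
\end{equation}

\step{1} We prove (a). Let $p:=\nabla V(0)$. By \eqref{eq:taylor}, for $z\in K'$,
\begin{equation}\label{eq:parabolas}
V(0)+p\cdot z+\frac{|z|^2}{2A}\le V(z)\le V(0)+p\cdot z+\frac{A|z|^2}2=:\overline V(z).
\end{equation}
The convex set $O:=\{z\in\R^d:\overline V(z)<\eps^{-\eta}\}$ contains $0$ and misses $\partial K'$, so $O\subset K'$. If $p\neq0$, then $\overline V\le6A-|p|$ on the ball $B_1(-2p/|p|)$, which therefore lies in $O$. By \eqref{eq:dense} and \eqref{eq:gibbs}, this ball contains a point where $V\ge-A$. Hence $|p|\le7A$.

It follows that $\overline V\le A^7$ on $B_R$, so $B_R\subset O\subset K'$, and $\P_x[W]>0$ by \eqref{eq:dense}. The first inequality of \eqref{eq:parabolas} gives $V(z)\ge-A-7A|z|+|z|^2/(2A)$ on $K'$. This bound is at least $-A^4$, and it exceeds $A$ when $|z|\ge R/2$. As $u\le V(0)\le A$, we obtain (a). We also see that $u=V(z_*)$ for some $z_*\in B_{R/2}$, so that $\nabla V(z_*)=0$.

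\step{2} We prove (b). Let $q(z):=\frac12(z-z_*)\cdot D^2V(z_*)(z-z_*)$. By (iv),
\begin{equation}\label{eq:quadratic}
|V-u-q|\le2R^2\eps^\eta\simeq0\quad\text{on }B_R,\qquad\text{and}\qquad q(z)\ge A^5/8\quad\text{for }|z|\ge R.
\end{equation}
Let $Q$ be the law of $z$ under $\P_x[\,\cdot\,|\,W]$, which is proportional to $\one_{B_R}e^{-V}n$. Let $\Gamma$ be the Gaussian law proportional to $e^{-q}dz$, and let $\phi$ be one of the functions $1$, $q$, $z_1+2R,\dots,z_d+2R$.

On $B_R$ we have $|\nabla q|\le2A^4$, and $q$ takes the values $0$ and $1$. So on this ball $\phi e^{-q}$ is nonnegative and $7A^7$-Lipschitz, with maximum at least $e^{-1}$. Then \eqref{eq:quadrature} and \eqref{eq:quadratic} give $Q[\phi]=(1+\theta')\Gamma[\phi\,|\,B_R]$ with $\theta'\simeq0$. Since $\Gamma[e^{q/2}]=2^{d/2}$, the mass $\Gamma[B_R^c]\le2^{d/2}e^{-A^5/16}$ is negligible. As $\Gamma[\phi^2]=O(R^2)$, the Cauchy--Schwarz inequality yields $Q[\phi]\simeq\Gamma[\phi]$. Therefore
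\[
Q[V]\simeq u+\Gamma[q]=u+\frac d2,\qquad\text{and}\qquad\bar z:=\int z\,Q(dz)\simeq z_*.
\]

\step{3} We prove (c), viewing $\ell$ as a function of $z$. The set $\{\ell\ge\ell(\bar z)\}$ contains a ball of radius $1/A$ with $\bar z$ on its boundary. This ball lies in $B_{3/A}(z_*)$, and by \eqref{eq:dense} it contains a point $w$ with $\ell(w)\le V(w)$. By \eqref{eq:taylor},
\[
Q[\ell]=\ell(\bar z)\le\ell(w)\le V(w)\le u+\frac A2\Big(\frac3A\Big)^2\le u+\frac5A.\qedhere
\]
\end{proof}

\subsection{Entropy error}\label{subsect:proof}

\noindent{\bf Proof of Theorem \ref{thm:main}}

\step{1} We rewrite the gap. Let $\Ac_x$ be the set of affine $\ell$ such that $\ell\le U_x$ in the chosen sense, (A) or (B), and define
\[
g(x):=\inf_{\ell\in\Ac_x}\P_x[U_x-\ell].
\]
We have $c(x,y)-\psi(y)=\varphi(x)+h(x)\cdot(y-x)-\eps U_x(y)$. Consequently
\[
\bar\varphi(x)=\varphi(x)-\eps\sup_{\ell\in\Ac_x}\ell(x),\qquad\P_x[c(x,\cdot)-\psi]=\varphi(x)-\eps\P_x[U_x].
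\]
By \eqref{eq:gibbs} and \eqref{eq:tail}, $-M\le\P_x[U_x]\le M+M\eps^{3\gamma}/\rho(x)$. These bounds are $\mu$-integrable, as $\mu[1/\rho]\le m[\Omega]\le\eps^{-\gamma}$. In particular $\P[c]$ is finite. Since $\ell(x)=\P_x[\ell]$ for affine $\ell$, we get
\[
\mu[\bar\varphi]+\nu[\psi]-\P[c]=\eps\,\mu[g].
\]

\step{2} We restrict $x$ to the set
\[
G:=\Big\{x\in D^\Xc:\ \rho(x)\ge\eps^{2\gamma},\ \P_x[(D^\Yc)^c]\le\frac1{2A_\eps}\Big\}.
\]
By Markov's inequality, (iii) and (vi),
\[
\mu[G^c]\le\mu[(D^\Xc)^c]+\eps^\gamma+2A_\eps\nu[(D^\Yc)^c]\ll1/M.
\]
The constant $-M$ belongs to $\Ac_x$, by \eqref{eq:gibbs} in case (A) and by \eqref{eq:floor} in case (B). Hence $0\le g\le2M+M\eps^{3\gamma}/\rho$, and
\[
0\le\mu[g\one_{G^c}]\le2M\mu[G^c]+M\eps^{2\gamma}\longrightarrow0.
\]
It remains to prove that $g\to\frac d2$ uniformly on $G$.

\step{3} Fix $x\in G$. We check that Lemma \ref{lemma:laplace} applies to every $K_i$. Since $1/\rho(x)\le e^{2A/3}$, \eqref{eq:gibbs} and \eqref{eq:tail} give
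\begin{equation}\label{eq:smalltail}
\P_x[|U|>A]\le\P_x\big[U\one_{\{U>A\}}\big]\le Ae^{-A/3}\simeq0.
\end{equation}
Integrating \eqref{eq:indicators} against $\P_x$, we find $A_\eps^{-1}\le b_i(x)=\P_x[b_i]\le\P_x[K_i]+2\delta$. Thus
\[
\P_x\big[K_i\cap D^\Yc\cap\{|U|\le A\}\big]\ge\frac1{2A_\eps}-2\delta-Ae^{-A/3}>0.
\]
We pick a point in this set, and denote by $u_i$ and $W_i$ the depth and the ball of Lemma \ref{lemma:laplace}. The $W_i$ are disjoint, and $U>A$ on $T:=\R^d\setminus\bigcup_iW_i$. By \eqref{eq:smalltail}, the weights $\pi_i:=\P_x[W_i]$ satisfy $\sum_i\pi_i\simeq1$.

\step{4} We bound $g(x)$ on both sides. For any $\ell\in\Ac_x$, we have $U-\ell\ge0$, $m_x$-a.e. Then by (b) and (c) of Lemma \ref{lemma:laplace},
\[
\P_x[U-\ell]\ge\sum_i\pi_i\,\P_x[U-\ell\,|\,W_i]\ge\frac d2-\frac6A.
\]
Hence $g(x)\ge\frac d2-\frac6A$. For the converse, we choose
\[
\ell:=\sum_iu_ib_i-\sigma,\qquad\text{with}\quad\sigma:=(d+1)A^4\delta\simeq0.
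\]
By \eqref{eq:indicators} and $|u_i|\le A^4$,
\[
u_i-2\sigma\le\ell\le u_i\le U\quad\text{on }K_i,\qquad|\ell|\le\sigma U+\sigma\le U\quad\text{outside }B_r(S).
\]
So $\ell\le U$ on the whole of $\R^d$, and $\ell\in\Ac_x$ in both cases (A) and (B). On $T$, where $U>A$, the same inequalities give $U-\ell\le3A^3U$. By (b) and \eqref{eq:smalltail},
\[
g(x)\le\P_x[U-\ell]\le\sum_i\pi_i\big(\P_x[U\,|\,W_i]-u_i+2\sigma\big)+3A^3\,\P_x\big[U\one_{\{U>A\}}\big]\simeq\frac d2.
\]
Therefore $|g-\frac d2|\le6/A$ on $G$, which ends the proof.\qed

\section{Two examples}\label{sect:examples}

These examples are not used in the proof. They show that neither $\eta\ne\frac12$ nor, in case (B), the lower bound on $\Delta_\eps$ can be dropped. In both of them $d=2$, $c=0$, $\mu_\eps$ is finitely supported in $B_2$, and
\[
m_\eps(dx,dy):=\kappa_\eps\,\mu_\eps(dx)\,\one_{B_{10}(x)}(y)\,dy.
\]
The constant $\kappa_\eps$, of order $1/\eps$, makes $\P_\eps$ a probability, and $\nu_\eps$ is the second marginal of $\P_\eps$. By symmetry we shall have $\P_\eps\in\Mc(\mu_\eps,\nu_\eps)$, so the given potentials are optimal by convexity of the dual problem.

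We take $\gamma=7$, $\beta=1$, $\alpha_\eps=\eps$, $A_\eps=6$, $D_\eps^\Xc=\{0\}$ and $D_\eps^\Yc=B_7$. Then (i) is clear, and (ii) holds because $\Delta_\eps(x,\cdot)$ agrees a.e.\ on $B_{10}(x)$ with a function which is Lipschitz uniformly in $\eps$. In (vi), the mass $\nu_\eps[B_7^c]$ is exponentially small, and the left-hand side of the inequality vanishes if $R\sqrt\eps\le1$. Otherwise it is at most $\sup_{B_R}f$. Now $f\ge\frac12\sup_{B_R}f$ on a ball of radius $1/(4L)$ inside $B_R$, and $(R+L)^7\eps\ge(R+L)^5\ge2(4RL)^2$. So (vi) holds in all cases.

\begin{Example}\label{ex:half}
Let $\eta=\frac12$, so that $r_\eps=1$. Take $\mu_\eps=\delta_0$, $\varphi_\eps=0$, $h_\eps=0$, $w:=(5,0)$, and
\[
\psi_\eps(y):=\min\Big\{\tfrac12|y-w|^2,\ \tfrac12|y+w|^2,\ \tfrac12|y|^2+\eps\Big\}\ge0.
\]
The family $S=\big((5,-\frac14),(-5,-\frac14),(0,\frac12)\big)$, with equal weights, satisfies (iii) and (iv). Outside $B_1(S)$ we have $\psi_\eps\ge\frac18\dist(\cdot,S)^2$, whence (v). Since $\psi_\eps(\pm w)=0$, both envelopes give $\bar\varphi_\eps(0)=0$. The masses of the three Gaussian wells are asymptotically proportional to $1$, $1$ and $e^{-1}$. The ratio in \eqref{eq:limit} is therefore
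\[
\frac{\nu_\eps[\psi_\eps]}\eps\longrightarrow1+\frac1{2e+1}\neq\frac d2.
\]
\end{Example}

\begin{Example}\label{ex:null}
Let $\eta=\frac14$, $w:=(2,0)$, and $\mu_\eps:=(1-\sqrt\eps)\delta_0+\sqrt\eps\,\delta_w$. Take $\varphi_\eps(x)=-\frac12|x|^2$, $h_\eps(x)=-x$, and $\psi_\eps(y)=\frac12|y|^2$, except for $\psi_\eps(w):=1$. Then $\Delta_\eps(x,y)=\frac12|y-x|^2$ for $y\ne w$, and (iii) to (v) hold with $S=(0)$. However $\Delta_\eps(w,w)=-1$. With the envelope (B) on $\R^2$, this gives $g(w)\ge1/\eps$, and the ratio in \eqref{eq:limit} is at least $\eps^{-1/2}$.
\end{Example}

\end{document}
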